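# A Strongly Convergent Method with Optimal Blockwise Resolvent Complexity for Split Equality Variational Inequalities with Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m\ge2$ monotone variational inequalities in Hilbert spaces whose solutions must satisfy a common linear equation. The case $m=2$ is the problem of Chaichuay and Kangtunyakarn [Thai J. Math. 19 (2021) 635–652]. We assume that there is a solution whose $i$-th block lies within a known distance $R_i$ of a given point. We count rounds of resolvent evaluations, and do not count computations that use only the linear equation, the distance bounds and earlier answers. We give a strongly convergent method whose $n$-th output satisfies the equation exactly and has residual $O(R_i\min\{\sqrt{\log m}/n,\,1/\sqrt n\})$ in every block. The usual product-space bound is $O(R_i\sqrt m/n)$. We prove that no method, even a randomized one, has a better worst-case order when $m$ is large and $n$ is at most a fixed power of $m$. We apply the method to fixed point, null point and level set problems.

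**MSC:** 47H05; 47J25; 90C33; 90C60
**Keywords:** split equality variational inequality; strong convergence; oracle complexity; lower bound

## 1. Introduction

The following notation is used in all sections.

i) $H_0,H_1,\dots,H_m$ are real Hilbert spaces, $m\ge2$, and $C_i\subseteq H_i$ is nonempty, closed and convex for $i\ge1$.

ii) $P_C$ and $N_C$ are the metric projection and the normal cone of $C$. Weak convergence is written $\rightharpoonup$.

iii) $VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\text{ for all }y\in C\}$.

iv) $F_i:C_i\to H_i$ is monotone and continuous, $M_i=F_i+N_{C_i}$, and $J^i_\lambda=(I+\lambda M_i)^{-1}$ is its resolvent.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C_1$ with $Ax\in C_2$. Its symmetric form, the split equality problem, asks for $x\in C_1$ and $y\in C_2$ with $Ax=By$; see Moudafi and Al-Shemas [2]. Here $A$ and $B$ are bounded linear operators.

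Censor, Gibali and Reich [3] replaced the sets in the first problem by solution sets of variational inequalities. Chaichuay and Kangtunyakarn [4] did the same for the second. For inverse strongly monotone $F_1,F_2$, they proposed the Halpern-type iteration

$$\begin{cases}x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_1}(I-\lambda_1F_1)\big(x_n-\gamma_nA^*(Ax_n-By_n)\big),\\ y_{n+1}=\alpha_nv+(1-\alpha_n)P_{C_2}(I-\lambda_2F_2)\big(y_n+\gamma_nB^*(Ax_n-By_n)\big).\end{cases}$$

Their Theorem 3.1 asserts strong convergence to the solution $(P_{VI(C_1,F_1)}u,\ P_{VI(C_2,F_2)}v)$.

**Remark 1.1.** This pair need not be a solution. Take $H_i=C_i=\mathbb R$, $F_i=0$, $A=B=I$ and $u\ne v$. The assertion nevertheless raises a natural question: how well can each block be served on its own scale, whatever the number and the scales of the other blocks?

To make the question precise, let $A_i:H_i\to H_0$ be bounded linear operators and put

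$$L=\Big\{x:\sum_{i=1}^mA_ix_i=0\Big\},\qquad \Omega=\{x\in L:x_i\in VI(C_i,F_i)\text{ for all }i\}.$$

The *split equality variational inequality problem with $m$ blocks* is to find a point of $\Omega$. Any finite system of equations $A_{ij}x_i=A_{ji}x_j$, as in domain decomposition, has this form. We are given points $u_i\in H_i$ and radii $R_i>0$, and we assume

$$\Omega\cap D\neq\emptyset,\qquad D=\{x\in L:\|x_i-u_i\|\le R_i\text{ for all }i\}.\tag{1.1}$$

The error of block $i$ is $\operatorname{res}_i(x_i)=\|x_i-J^i_1x_i\|$. It vanishes exactly on $VI(C_i,F_i)$, and equals $\operatorname{dist}(x_i,C_i)$ when $F_i=0$. We want $x\in L$ with $\operatorname{res}_i(x_i)\le\varepsilon R_i$ for **every** $i$.

The standard approach uses the product norm $(\sum_i\|x_i\|^2/R_i^2)^{1/2}$. Applying Nesterov's acceleration to half the squared distance from $\prod_iC_i$ gives the following.

**Theorem 1.2** (See [5, Theorem 4.4])**.** *Let all $F_i=0$ and assume (1.1). With $n$ projections onto each $C_i$, one obtains $x\in L$ with $\operatorname{dist}(x_i,C_i)\le2\sqrt m\,R_i/(n+1)$ for all $i$.*

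For $F_i=0$, the linearization method of Vladarean, Doikov, Jaggi and Flammarion [6], applied to the largest scaled squared distance, removes the dependence on $m$ but has the slower order $1/\sqrt n$.

Two related results concern other models. Sherman [7] and Jambulapati and Tian [8] accelerate $\ell_\infty$ regression over a box, with error $O(\log m/n)$ after $n$ matrix-vector products in [8]. Guzmán and Nemirovski [9] show that general smooth convex functions on a high-dimensional cube admit essentially no acceleration. Their functions do not split into blocks with separate oracles.

In this paper we construct a strongly convergent method for general monotone continuous $F_i$ with

$$\max_i\frac{\operatorname{res}_i(x_i^n)}{R_i}=O\Big(\min\Big\{\frac{\sqrt{\log m}}{n},\frac1{\sqrt n}\Big\}\Big).$$

It uses one resolvent of each block per round. We prove a matching lower bound for large $m$ and $n\le m^a$, where $a\ge1$ is any fixed number. In this range the number of blocks therefore costs a factor of order $\sqrt{\log m}$, until acceleration disappears when $\log m$ reaches the order of $n$. Each round also solves a nearest-point problem involving $D$ and $m+1$ half-spaces. That problem does not access $C_i$ or $F_i$, and its cost is not counted.

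The method builds on the hybrid projection step of Haugazeau [10] and Solodov and Svaiter [11], on Dykstra's corrections [12], and on multiplicative reweighting as used for $\ell_\infty$ problems in [13]. The new ingredient is to raise the weight of a block according to how far it *moves*. The lower bound uses hidden chains with alternating links, following Woodworth and Srebro [14]. We combine them with a tree construction that forces one unpredictable block to collect the errors of many chains.

## 2. Preliminaries

We collect three tools.

**Lemma 2.1** (See [15])**.** *Let $C$ be a nonempty closed convex subset of a Hilbert space and let $z\in C$. Then $z=P_Cu$ if and only if $\langle z-u,x-z\rangle\ge0$ for all $x\in C$.*

**Lemma 2.2** (See [15, 16])**.** *Each $M_i$ is maximal monotone, and $M_i^{-1}(0)=VI(C_i,F_i)$. For any maximal monotone $M$ and any $\lambda>0$:*

(1) *$J_\lambda=(I+\lambda M)^{-1}$ and $I-J_\lambda$ are everywhere defined and nonexpansive;*

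(2) *the fixed point set of $J_\lambda$ is the closed convex set $M^{-1}(0)$;*

(3) *if $v_k\in Mp_k$, $p_k\rightharpoonup p$ and $v_k\to0$, then $0\in Mp$.*

**Lemma 2.3.** *Let $C\ne\emptyset$ be obtained from a closed convex set $C'$ by imposing finitely many continuous affine inequalities. If either $P_Cy$ or $P_{C'}y$ satisfies all these inequalities strictly, then $P_Cy=P_{C'}y$.*

*Proof.* If $P_{C'}y$ satisfies them, it belongs to $C$ and so equals $P_Cy$. If $P_Cy$ satisfies them strictly, it is a local minimizer of $\|\cdot-y\|^2$ on $C'$, and hence a global one. ∎

## 3. Main Results

For positive weights $w=(w_i)$, put $\langle x,y\rangle_w=\sum_iw_iR_i^{-2}\langle x_i,y_i\rangle$, with norm $\|\cdot\|_w$. Fix $\pi_i>0$ with $\sum_i\pi_i=1$, for example $\pi_i=1/m$, and define

$$\varepsilon_i(n)=\min\Big\{\frac{\sqrt{1+\log(1/\pi_i)}}{n},\frac1{\sqrt n}\Big\}.$$

Let $w^0=w^1=\pi$ and $Q_0=D$, and let $z^0$ minimize $\|x-u\|_{w^0}$ on $D$. Given a closed convex set $G_k$ at step $k\ge1$, define

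$$\begin{cases}Q_k=\{x\in D\cap G_k:\langle z^{k-1}-u,x-z^{k-1}\rangle_{w^{k-1}}\ge0\},\\ z^k=\operatorname{argmin}_{x\in Q_k}\|x-u\|_{w^k},\\ w_i^{k+1}=w_i^k+\frac12w_i^{k-1}\|z_i^k-z_i^{k-1}\|^2/R_i^2.\end{cases}\tag{3.1}$$

The set $G_k$ may depend on all earlier steps.

**Lemma 3.1.** *Suppose that a nonempty set $S\subseteq D$ lies in every $G_k$. Then $S\subseteq Q_k$ and $\sum_iw_i^k\le2$ for all $k$. Moreover, for all $i$ and $n$,*

$$\sum_{k=1}^n\|z_i^k-z_i^{k-1}\|^2\le R_i^2\min\{4n,\,8\log(2/\pi_i)\}\le8R_i^2n^2\varepsilon_i(n)^2.$$

*Proof.* If $S\subseteq Q_{k-1}$, then Lemma 2.1 shows that $S$ satisfies the inequality defining $Q_k$. By induction, $S\subseteq Q_k$ for all $k$, and (3.1) is well defined.

Put $a_i^k=\|z_i^k-u_i\|^2/R_i^2\in[0,1]$ and $b_i^k=\|z_i^k-z_i^{k-1}\|^2/R_i^2\in[0,4]$. Since $z^k\in Q_k$ and the weights are nondecreasing,

$$\sum_iw_i^{k-1}b_i^k\le\sum_iw_i^{k-1}(a_i^k-a_i^{k-1})\le\sum_i(w_i^ka_i^k-w_i^{k-1}a_i^{k-1}).$$

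Let $W_k=\sum_iw_i^k$. The left side equals $2(W_{k+1}-W_k)$. Summing over $k\le n$ gives $2(W_{n+1}-1)\le W_n\le W_{n+1}$, so $W_{n+1}\le2$.

The update and the bound $b_i^k\le4$ give $w_i^k\le3w_i^{k-1}$. Therefore

$$w_i^{k+1}\ge w_i^k(1+b_i^k/6)\ge w_i^k\exp(b_i^k/8).$$

The last inequality follows from convexity of the exponential and $e^{1/2}<5/3$. Hence $\pi_i\exp(\frac18\sum_{k\le n}b_i^k)\le2$. Together with $b_i^k\le4$, this proves the estimate. ∎

**Theorem 3.2.** *Let each $F_i$ be monotone and continuous, assume (1.1), and let $\lambda_k\ge k^2$. Put $s^0=0$. For $k\ge1$ and all $i$, let*

$$\begin{cases}y_i^k=z_i^{k-1}+s_i^{k-1},\\ p_i^k=J^i_{\lambda_k}y_i^k,\qquad d_i^k=y_i^k-p_i^k,\\ G_k=\{x:\langle d_j^k,x_j-p_j^k\rangle\le0\text{ for all }j\},\\ z^k,\ w^{k+1}\text{ be given by (3.1)},\\ s_i^k=s_i^{k-1}+z_i^k-p_i^k.\end{cases}\tag{3.2}$$

*More generally, the second line may be replaced by any pair satisfying*

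$$d_i^k\in\lambda_kM_ip_i^k,\qquad\|y_i^k-p_i^k-d_i^k\|\le R_i/(2k).\tag{3.3}$$

*Let $x^n$ be the average of the points $z^k$ with $n/2<k\le n$. Then $x^n\in L$ and*

$$\operatorname{res}_i(x_i^n)\le43R_i\,\varepsilon_i(n)\qquad\text{for all }i\text{ and }n\ge1.\tag{3.4}$$

*The weights converge to a positive vector $w^\infty$. Both $\{z^n\}$ and $\{x^n\}$ converge strongly to the point $x^\dagger$ of $\Omega\cap D$ nearest to $u$ in $\|\cdot\|_{w^\infty}$.*

*Proof.* By monotonicity, $\Omega\subseteq G_k$. Thus Lemma 3.1 applies with $S=\Omega\cap D$, and $x^n\in D\subseteq L$.

Fix $x^*\in S$, a block $i$ and $n\ge1$. Omit the index $i$ and put $\rho=Rn\,\varepsilon(n)$, so that $\rho\ge R$. Write

$$\delta^k=z^k-z^{k-1},\qquad q^k=z^{k-1}-p^k,\qquad g^k=y^k-p^k.$$

Then $s^k=g^k+\delta^k$ and $s^{k-1}=g^k-q^k$. Hence

$$\|s^k\|^2-\|s^{k-1}\|^2=2\langle g^k,\delta^k+q^k\rangle+\|\delta^k\|^2-\|q^k\|^2.$$

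The inequality defining $G_k$ gives $\langle d^k,\delta^k+q^k\rangle\le0$. By (3.3),

$$2\langle g^k,\delta^k+q^k\rangle\le\frac Rk(\|\delta^k\|+\|q^k\|)\le\frac12\|\delta^k\|^2+\frac12\|q^k\|^2+\frac{R^2}{k^2}.$$

Summing and using Lemma 3.1, we obtain

$$\|s^k\|^2+\frac12\sum_{j=1}^k\|q^j\|^2\le12\rho^2+2R^2\le14\rho^2\qquad(k\le n).\tag{3.5}$$

Since $g^k=s^{k-1}+q^k$ and $\|z^{k-1}-x^*\|\le2R$, it follows that for $k\le n$,

$$\|s^k\|\le4\rho,\quad\|q^k\|\le6\rho,\quad\|d^k\|\le11\rho,\quad\|p^k-x^*\|\le8\rho.\tag{3.6}$$

Let $\bar p$ be the average of $p^k$ over $n/2<k\le n$. Telescoping gives

$$\|x^n-\bar p\|=\frac{\|s^n-s^{\lfloor n/2\rfloor}\|}{\lceil n/2\rceil}\le\frac{16\rho}n.\tag{3.7}$$

Put $v=\bar p-J_1\bar p$, which belongs to $M(J_1\bar p)$. We have $\|J_1\bar p-x^*\|\le\|\bar p-x^*\|\le8\rho$. For $n/2<k\le n$, monotonicity and (3.6) give

$$\langle v,p^k-J_1\bar p\rangle\le\frac{\langle d^k,p^k-J_1\bar p\rangle}{\lambda_k}\le\frac{11\rho\cdot16\rho}{n^2/4}=\frac{704\rho^2}{n^2}.$$

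The average of the left side is $\|v\|^2$, so $\|v\|\le27\rho/n$. Since $I-J_1$ is nonexpansive, this and (3.7) prove (3.4).

Next we prove convergence, returning to full vectors. The weights are nondecreasing and bounded, so they converge to some $w^\infty\ge\pi$. For each block, $\rho$ is bounded independently of $n$. Thus (3.5) and (3.6) give $z^{k-1}-p^k\to0$ and $d^k/\lambda_k\to0$. By Lemma 2.2 and weak closedness of $D$, every weak cluster point of the bounded sequence $\{z^k\}$ belongs to $\Omega\cap D$.

Since $x^\dagger\in Q_k$, we have $\|z^k-u\|_{w^k}\le\|x^\dagger-u\|_{w^k}$. Therefore

$$\limsup_{k\to\infty}\|z^k-u\|_{w^\infty}\le\|x^\dagger-u\|_{w^\infty}.$$

Weak lower semicontinuity and uniqueness of the nearest point show that $x^\dagger$ is the only weak cluster point. So $z^k\rightharpoonup x^\dagger$, and the last inequality makes the convergence strong. The averages $x^n$ have the same limit. ∎

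We turn to the lower bound. An *$n$-round method* knows the spaces, the operators $A_i$, the points $u_i$ and the radii $R_i$. In each round it chooses queries $(i,\lambda,y)$, depending on earlier rounds and a random seed, and receives the answers $J^i_\lambda y$. After $n$ rounds it outputs a point of $L$. Its computations and the locations of its queries are unrestricted.

**Theorem 3.3.** *For every $a\ge1$ there are $c_a>0$ and $m_a$ with the following property. Let $m\ge m_a$ and $1\le n\le m^a$. For every $n$-round method making at most $m^a$ queries per block in each round, there is a finite-dimensional instance satisfying (1.1), with all $F_i=0$ and $R_i=1$, on which the output $x$ satisfies*

$$\max_i\operatorname{dist}(x_i,C_i)\ge c_a\min\Big\{\frac{\sqrt{\log m}}n,\frac1{\sqrt n}\Big\}$$

*with probability at least $3/4$.*

*Proof.* Since $F_i=0$, every answer is a projection onto some $C_i$. We construct a random instance on which every deterministic method has the stated error with probability at least $3/4$. Averaging over the seed then proves the theorem.

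<u>Step 1: the instance.</u> Put

$$g=\Big\lfloor\log_2\frac{m-1}2\Big\rfloor,\quad K=\lceil m^{1/4}\rceil,\quad r=\lceil28a\rceil,\quad h=\min\Big\{n,\Big\lfloor\frac g{4r}\Big\rfloor\Big\}.$$

For large $m$ we have $h\ge1$. Put also

$$\ell=hr,\quad b=\lceil n/h\rceil,\quad Z=\ell(b+1),\quad\beta=(b+1)^{-1/2},\quad\theta=\frac{\beta}{8Z}.$$

Words over $\{1,\dots,K\}$ of length less than $\ell$, including the empty word, are called *nodes*. Words of length $\ell$ are called *leaves*. We write $\omega|_l$ for the prefix of $\omega$ of length $l$. Let $V=\mathbb F_2^g$, with its standard bilinear form. Choose the following independently and uniformly:

- labels $\phi_{l,c}\in V$, for $1\le l\le\ell$ and $1\le c\le K$;
- a leaf $\kappa$;
- indices $t_{\sigma,j}\in\{1,\dots,N\}$, for each node $\sigma$ and $1\le j\le b$.

The integer $N$ is fixed in Step 2.

For $v\in V$ and a leaf $\omega$, let $l$ be the least index with $v\cdot\phi_{l,\omega_l}=1$, and put $\operatorname{ex}(v,\omega)=\omega|_{l-1}$. If there is no such index, put $\operatorname{ex}(v,\omega)=\infty$, a symbol different from all nodes.

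Let $E$ be the Euclidean space in which each node $\sigma$ owns the coordinates $(\sigma,0)$ and $(\sigma,j,t)$, for $1\le j\le b$ and $1\le t\le N$. For $x\in E$, write

$$x[\sigma,0]=x(\sigma,0),\qquad x[\sigma,j]=x(\sigma,j,t_{\sigma,j})\quad(1\le j\le b),\qquad x[\sigma,b+1]=0.$$

For $1\le j\le b+1$, the *link* $(\sigma,j)$ is the inequality

$$x[\sigma,j-1]-x[\sigma,j]\le\theta.$$

Links with $j=b+1$ are called *terminal*.

For each $(v,\nu)\in V\times\{0,1\}$ there is a block with space $E$. Its set $C_{v,\nu}$ consists of the points of the closed unit ball that satisfy every link $(\sigma,j)$ for which $j\equiv\nu\pmod2$ and either

- $j\le b$, or
- $j=b+1$, $\sigma$ is a prefix of $\kappa$, and $\sigma\ne\operatorname{ex}(v,\kappa)$.

One further block has a variable $\xi=(\xi_\omega)$ indexed by the leaves, and its set is the Euclidean unit ball. This uses $2^{g+1}+1\le m$ blocks. Any remaining blocks are unconstrained and uncoupled.

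The coupling equations, for all $v$ and $\sigma$, are

$$x_{v,0}=x_{v,1}=:x_v,\qquad\sum_\omega\xi_\omega=1,\qquad x_v[\sigma,0]=\beta\sum_{\omega:\ \operatorname{ex}(v,\omega)=\sigma}\xi_\omega.\tag{3.8}$$

They depend on $\phi$, but not on $\kappa$ or $t$. Take $u=0$. Translating by a solution of (3.8) that depends only on $\phi$ puts the equations in the form $\sum_iA_ix_i=0$. We work in the untranslated coordinates.

To check (1.1), take $\xi$ to be the unit vector at $\kappa$. If $\sigma=\operatorname{ex}(v,\kappa)$ is a node, set $x_v[\sigma,j]=\beta$ for $0\le j\le b$ and all other coordinates to zero. Otherwise set $x_v=0$. These vectors have norm at most $1$ and satisfy (3.8) and all imposed links.

Deleting links preserves (1.1), so the method can also be run on instances with links deleted. We call its run on the original instance the *true run*. Any run has at most $P=m^{1+a}n$ answers. Below, "answer" refers to the blocks $(v,\nu)$, since the other sets are fixed. Each answer lies in the unit ball, so it has at most $4/\theta^2$ coordinates of absolute value at least $\theta/2$.

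<u>Step 2: crossing a chain takes $b$ rounds.</u> For $1\le j\le b+1$, let $I_{\sigma,j}$ be the instance obtained by deleting all links $(\sigma,j')$ with $j'\ge j$. Its run does not depend on $t_{\sigma,j},\dots,t_{\sigma,b}$.

Let $\mathcal E_1$ be the event that, for every $\sigma$ and $j$, every answer $x$ in that run satisfies $|x[\sigma,j']|<\theta/2$ for all $j'\ge j$. There are at most $K^\ell$ nodes, so

$$\Pr(\mathcal E_1^c)\le\frac{4K^\ell b^2P}{\theta^2N}.$$

Choose $N$ so that this is at most $1/12$. On $\mathcal E_1$, the answers in $I_{\sigma,j}$ strictly satisfy all links $(\sigma,j')$ with $j'>j$.

Let $T_{\sigma,j}$ be the first round of the true run in which an answer satisfies with equality a link $(\sigma,j')$, $j'\ge j$, of its own block. Put $T_{\sigma,j}=\infty$ if there is no such round. These times are nondecreasing in $j$. We claim that on $\mathcal E_1$,

$$T_{\sigma,b+1}\ge T_{\sigma,1}+b.\tag{3.9}$$

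Suppose $j\le b$ and $T=T_{\sigma,j}<\infty$. By Lemma 2.3 and induction on the rounds, the true run agrees before round $T$ with the runs on $I_{\sigma,j}$ and $I_{\sigma,j+1}$. All three therefore make the same queries in round $T$.

For a block $(v,\nu)$, choose $j_\nu\in\{j,j+1\}$ with parity different from $\nu$. The links of this block deleted in $I_{\sigma,j_\nu}$ are exactly its links $(\sigma,j')$ with $j'\ge j+1$. By parity, all of them have $j'>j_\nu$, so its answers in $I_{\sigma,j_\nu}$ satisfy them strictly. By Lemma 2.3, these are also its true answers in round $T$. Hence $T_{\sigma,j+1}>T$, which proves (3.9).

<u>Step 3: the leaf remains hidden.</u> Say that an answer *touches* $\sigma$ if some coordinate owned by $\sigma$ has absolute value at least $\theta/2$. A run touches at most $4P/\theta^2$ nodes. If $T_{\sigma,1}<\infty$, the true run touches $\sigma$ in that round.

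For $0\le q<h$, let $I^q$ be the instance obtained by deleting the terminal links at all nodes of length at least $qr$. The terminal links at $\kappa|_l$ depend on $\kappa$ only through $\kappa|_{l+1}$. So the run on $I^q$ depends on $\kappa$ only through $\kappa|_{qr}$.

Let $\mathcal E_2$ be the event that both of the following hold:

- for every $q$, the run on $I^q$ touches no prefix of $\kappa$ of length at least $(q+1)r$;
- the output on $I^{h-1}$ has $\|\xi\|>2$ or $\xi_\kappa<1/2$.

Given $\phi$, $t$ and $\kappa|_{qr}$, a fixed word of length at least $(q+1)r$ is a prefix of $\kappa$ with probability at most $K^{-r}$. A vector of norm at most $2$ has at most $16$ coordinates that are at least $1/2$. Also $\theta^{-2}=64\ell^2(b+1)^3\le512g^2n^3$. Hence, for large $m$,

$$\Pr(\mathcal E_2^c)\le(4hP\theta^{-2}+16)K^{-r}\le(2048g^3m^{6a}+16)m^{-7a}\le\frac1{12}.$$

On $\mathcal E_1\cap\mathcal E_2$, we show by induction that the true run agrees with the run on $I^q$ in all rounds up to $(q+1)b$. For $q=0$, this follows from (3.9) and Lemma 2.3.

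Suppose it holds for some $q<h-1$, and let the node $\sigma$ be a prefix of $\kappa$ of length at least $(q+1)r$. The true run does not touch $\sigma$ in those rounds, so $T_{\sigma,1}>(q+1)b$. By (3.9), $T_{\sigma,b+1}>(q+2)b$. Terminal links occur only at prefixes of $\kappa$, so Lemma 2.3 gives the assertion for $q+1$.

Since $hb\ge n$, the true output equals the output on $I^{h-1}$. It therefore satisfies

$$\|\xi\|>2\quad\text{or}\quad\xi_\kappa<1/2.\tag{3.10}$$

<u>Step 4: one block collects the errors.</u> Let $U$ be the span of $\phi_{1,\kappa_1},\dots,\phi_{\ell,\kappa_\ell}$. Let $\mathcal E_3$ be the event that $\phi_{l,c}\notin U$ whenever $c\ne\kappa_l$. Since $\ell\le g/4$ and $2^g>(m-1)/4$, for large $m$ we have

$$\Pr(\mathcal E_3^c)\le\ell K2^{\ell-g}\le gK2^{-3g/4}\le\frac1{12}.$$

Assume that all three events hold, which has probability at least $3/4$. Let $\varepsilon$ be the largest distance of an output block from its set. If $\|\xi\|>2$, then $\varepsilon>1$ and we are done. By (3.10), we may therefore assume $\xi_\kappa<1/2$.

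Put $\Gamma=U^\perp=\{v:\operatorname{ex}(v,\kappa)=\infty\}$. Consider a leaf $\omega\neq\kappa$, and let $l$ be the first position at which it differs from $\kappa$. For $v\in\Gamma$, $\operatorname{ex}(v,\omega)$ is a prefix of $\kappa$ exactly when $v\cdot\phi_{l,\omega_l}=1$. Since $\phi_{l,\omega_l}\notin U=\Gamma^\perp$, this holds for exactly half of the elements of $\Gamma$. Thus (3.8) gives

$$\frac1{|\Gamma|}\sum_{v\in\Gamma}\sum_{l=0}^{\ell-1}x_v[\kappa|_l,0]=\frac\beta2\sum_{\omega\ne\kappa}\xi_\omega=\frac\beta2(1-\xi_\kappa)\ge\frac\beta4.$$

Choose $v\in\Gamma$ for which the inner sum is at least $\beta/4$. Each of the $Z$ links $(\kappa|_l,j)$, with $0\le l<\ell$ and $1\le j\le b+1$, is imposed on $C_{v,0}$ or on $C_{v,1}$. Their left sides at $x_v$ telescope to that inner sum.

For each parity, the sum of the left sides is a linear functional with coefficients in $\{0,\pm1\}$ on $Z$ coordinates, so its norm is at most $\sqrt Z$. Comparing $x_v$ with its projections onto the two sets gives

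$$\frac\beta4\le Z\theta+2\sqrt Z\,\varepsilon=\frac\beta8+2\sqrt Z\,\varepsilon.$$

Since $b+1\le3n/h$, we conclude that

$$\varepsilon\ge\frac1{16\sqrt\ell\,(b+1)}\ge\frac{\sqrt h}{48\sqrt r\,n}.$$

Finally, $h$ is at least a positive constant, depending only on $a$, times $\min\{n,\log m\}$. ∎

**Corollary 3.4.** *Fix $\gamma>0$. Let $\varepsilon>0$ be sufficiently small and $m\ge\varepsilon^{-\gamma}$. Consider methods using one resolvent per block per round which, on every instance satisfying (1.1), find with probability at least $1/2$ a point $x\in L$ with $\operatorname{res}_i(x_i)\le\varepsilon R_i$ for all $i$. The least possible number of rounds is*

$$\Theta\Big(\min\Big\{\frac{\sqrt{\log m}}\varepsilon,\frac1{\varepsilon^2}\Big\}\Big),$$

*with constants depending only on $\gamma$.*

*Proof.* Theorem 3.2 with $\pi_i=1/m$ gives the upper bound. For the lower bound it suffices to consider $n\le\varepsilon^{-2}\le m^{2/\gamma}$, and Theorem 3.3 applies with $a=\max\{1,2/\gamma\}$. ∎

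**Remark 3.5.** i) No point of $\Omega$ is at least as close to $u$ as $x^\dagger$ in every block and strictly closer in one. Such a point would lie in $D$ and have smaller weighted distance. In particular, if the separate projections discussed in Remark 1.1 do form a solution, they equal $x^\dagger$.

ii) In the instances of Theorem 3.3, $P_{VI(C_i,F_i)}=P_{C_i}=J^i_\lambda$. The lower bound therefore also holds for methods that may project exactly onto each solution set, and for methods that evaluate $F_i$ and $P_{C_i}$.

## 4. Application

We keep the sets $L$, $D$ and the numbers $\varepsilon_i(n)$ defined above.

### 4.1. Split Equality Fixed Point Problem

For this problem, studied for two blocks in [2, 4], condition (3.3) can be met by finitely many explicit Halpern steps.

**Theorem 4.1.** *Let $T_i:H_i\to H_i$ be nonexpansive, and suppose that some $x^*\in D$ satisfies $T_ix_i^*=x_i^*$ for all $i$. Take $C_i=H_i$, $F_i=I-T_i$ and $\lambda_k=k^2$. Then the first $n$ rounds of Theorem 3.2 can be performed with $O(n^3\log(2n))$ evaluations of each $T_i$, with an absolute constant. The outputs converge strongly to a solution, and*

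$$\|x_i^n-T_ix_i^n\|\le129R_i\,\varepsilon_i(n).$$

*Proof.* Omit $i$, and write $y=y^k$ and $\lambda=k^2$. Starting from $p_0=y$, iterate

$$p_{j+1}=\frac1{1+\lambda}y+\frac\lambda{1+\lambda}Tp_j.$$

This map is a contraction with factor $\lambda/(1+\lambda)$. For $d_j=\lambda(p_j-Tp_j)$ we obtain

$$\|y-p_j-d_j\|=(1+\lambda)\|p_{j+1}-p_j\|\le\Big(\frac\lambda{1+\lambda}\Big)^j\lambda\|y-Ty\|.$$

By (3.6) for the preceding rounds, $\|y-Ty\|\le2\|y-x^*\|\le12R\sqrt k$. Thus (3.3) holds once $j\ge(1+k^2)\log(24k^4)$. Summing over $k\le n$ gives the count.

Finally, $(I-T)J_1x=x-J_1x$ and $I-T$ is $2$-Lipschitz. Hence $\|x-Tx\|\le3\operatorname{res}(x)$, and Theorem 3.2 applies. ∎

Suppose $F_i$ is $\alpha_i$-inverse strongly monotone and $0<\tau_i\le2\alpha_i$. Then $T_i=P_{C_i}(I-\tau_iF_i)P_{C_i}$ is nonexpansive with fixed point set $VI(C_i,F_i)$. Thus, for the operators considered in [4] and under (1.1), all residuals $\|x_i-T_ix_i\|/R_i$ can be brought below $\varepsilon$ with a number of evaluations per block that is polynomial in $1/\varepsilon$ and independent of $m$.

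### 4.2. Null Point Problem of Maximal Monotone Operators

For two blocks, this problem was considered by Chang and Agarwal [17] and in [4].

**Theorem 4.2.** *Let $M_i$ be arbitrary maximal monotone operators, put $\Omega=\{x\in L:0\in M_ix_i\text{ for all }i\}$, and assume (1.1). Then all conclusions of Theorem 3.2 and Corollary 3.4 hold.*

*Proof.* The proof of Theorem 3.2 uses only maximal monotonicity. The instances of Theorem 3.3 belong to this class, with $M_i=N_{C_i}$. ∎

### 4.3. Split Equality Problem for Level Sets

For smooth convex constraints, one function value and one gradient per block in each round suffice. We combine Lemma 3.1 with the averaging used in accelerated level methods [18].

**Theorem 4.3.** *Let $f_i:H_i\to\mathbb R$ be convex with $\mu_i$-Lipschitz gradient. Suppose that $S=\{x\in D:f_i(x_i)\le0\text{ for all }i\}$ is nonempty. Put $x^0=z^0$ and $\alpha_k=2/(k+1)$, and let*

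$$\begin{cases}y^k=(1-\alpha_k)x^{k-1}+\alpha_kz^{k-1},\\ G_k=\{x:f_i(y_i^k)+\langle\nabla f_i(y_i^k),x_i-y_i^k\rangle\le0\text{ for all }i\},\\ z^k,\ w^{k+1}\text{ be given by (3.1)},\\ x^k=(1-\alpha_k)x^{k-1}+\alpha_kz^k.\end{cases}$$

*Then $x^n\in L$ and $f_i(x_i^n)\le16\mu_iR_i^2\varepsilon_i(n)^2$ for all $i$ and $n\ge1$. For $\pi_i=1/m$, this order is optimal among methods using values and gradients, in the range and with the query budget of Theorem 3.3.*

*Proof.* Convexity gives $S\subseteq G_k$. By smoothness, convexity and $z^k\in G_k$,

$$f_i(x_i^k)\le(1-\alpha_k)f_i(x_i^{k-1})+\frac{\mu_i\alpha_k^2}2\|z_i^k-z_i^{k-1}\|^2.$$

Multiplying by $k(k+1)$ and summing gives

$$n(n+1)f_i(x_i^n)\le2\mu_i\sum_{k=1}^n\|z_i^k-z_i^{k-1}\|^2.$$

The upper bound follows from Lemma 3.1. For the lower bound, apply Theorem 3.3 with $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$. Its gradient is $1$-Lipschitz, and one projection determines both its value and its gradient. ∎

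## 5. Conclusion

Under known distance bounds, all blocks of a monotone split equality variational inequality can be solved to accuracy $\varepsilon$ on their own scales in $O(\min\{\varepsilon^{-1}\sqrt{\log m},\varepsilon^{-2}\})$ resolvent rounds, by a strongly convergent method. This order is optimal when $\varepsilon$ is small and $m$ is at least a fixed positive power of $1/\varepsilon$. We have not determined whether the factor $\sqrt{\log m}$ is necessary for smaller $m$, and we do not claim that the evaluation count in Theorem 4.1 is optimal.
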